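# A Short Proof of Continuity for Quadratic Program Based Controllers with Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Morris, Powell, and Ames gave sufficient conditions for a feedback controller defined by a strictly convex quadratic program (QP) to be continuous at a state where some constraints vanish. They assume smooth data, local feasibility, and linear independence of the equality and non-vanishing active constraints. They also assume that each non-vanishing constraint stays active or stays inactive nearby, and that the gap between the minimizers of two auxiliary equality constrained programs tends to zero. This paper gives a short, self-contained proof of their theorem. The controller is shown to be the projection of the first auxiliary minimizer onto a convex set containing the second, so its distance from the first is at most the gap, in the norm defined by the cost.**

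**The proof needs only continuous data. Under the same hypotheses it gives an error bound that is linear in the gap, in place of a square root. When the gap condition is dropped and the others are kept, it gives a necessary and sufficient condition for continuity.**

## I. Introduction

Many feedback controllers compute their input by solving a quadratic program (QP) whose data depend on the state. A typical constraint asks that a control Lyapunov function (CLF) decrease. At the equilibrium, the coefficient of the input in this constraint is zero. The usual constraint qualifications then fail, and the controller can jump even though the data are smooth.

Morris, Powell, and Ames [10, Theorem 3] gave conditions that rule out such a jump. They compare the minimizer $u$ with two auxiliary minimizers: $u_{\rm B}$, which ignores the vanishing constraints, and $u_{\rm S}$, which enforces them as equalities. Their proof obtains the continuity of $u_{\rm B}$ from Fiacco's sensitivity theorem [6]. It then constructs a slack function and a uniform tolerance to show that $u_{\rm S}$ is feasible. Finally it applies two propositions on nested programs, which involve a growth constant and a Lipschitz constant for the cost.

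In this paper we prove the theorem without any of these steps. The idea is to delete the inactive constraints, which does not move $u$. The set that remains contains $u_{\rm S}$ by definition, and $u$ is its nearest point to $u_{\rm B}$. Hence $u$ is at least as close to $u_{\rm B}$ as $u_{\rm S}$ is. This comparison is made at one state at a time, and it uses only convexity and the expansion of a quadratic.

The new argument also avoids a technical difficulty in [10]. Proposition 2 there assumes that $|f(v_1)-f(v_0)|\ge c\|v_1-v_0\|^2$ for all pairs of points in a domain, which makes the cost $f$ injective on that domain. The domain must contain the affine feasible set of $u_{\rm B}$, and a positive definite quadratic is not injective on any line. Unless that set is a single point, the proposition must therefore be restated before it can be applied. The theorem itself is unaffected.

## II. Background

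For a state $x\in R^m$, consider the program

$$\mathcal P(x)=\begin{cases}\text{argmin}_{v\in R^n} & f_x(v)=\frac12 v^TH(x)v+c(x)^Tv\\ \text{subject to} & v\in\Phi(x)\end{cases}\tag{1}$$

where

$$\Phi(x)=\{v\in R^n \mid A_{\rm EQ}(x)v=b_{\rm EQ}(x),\ \ A_i(x)v\le b_i(x)\ \ \forall\, i\in\{1\ldots p\}\}.$$

We take $H(x)$ to be symmetric, since passing to its symmetric part does not change $f_x$. If $H(x)$ is positive definite, then $f_x$ is coercive and strictly convex, so it has exactly one minimizer on any non-empty closed convex set. The minimizer on $\Phi(x)$ is denoted $u(x)$.

### A. Literature on Continuity of Minimizers

Dantzig, Folkman, and Shapiro [4] and Hogan [8] derive continuity of minimizers from continuity of the feasible set. Under the hypotheses of [10] the feasible set need not be continuous (see Section IV). Their subsequence argument can be adapted by using $u_{\rm S}$ as a comparison point. That route still needs the continuity of $u_{\rm B}$ and the equality $u(x^*)=u_{\rm B}(x^*)$, which account for most of the proof below. It needs in addition the feasibility of $u_{\rm S}$, a bound on $u$, and a passage to the limit in the cost and the constraints.

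Daniel [3] studies perturbations of positive definite QPs. Mestres, Allibhoy, and Cortés [9] survey the regularity of optimization-based controllers, including continuity under the Slater and Mangasarian–Fromovitz conditions. Both conditions fail when an active constraint vanishes. Related work treats min-norm safety controllers [2], or replaces the QP by a different controller with better regularity [1], [11]. We know of no published proof of the theorem other than the one in [10].

The ingredients used here are classical. The auxiliary programs, and the plan of comparing $u$ with $u_{\rm B}$, come from [10]. Deleting inactive constraints from a convex program is a standard device. That projection onto a convex subset of a subspace factors through projection onto the subspace is the *reduction principle* of best approximation [5]. Our contribution is to combine these into a direct proof, and each fact that we need is proved in place.

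### B. Additional Definitions

Following [10], divide the inequality constraints into vanishing, active, and inactive ones:

$$\begin{aligned}
I_{\rm V}(x)&=\{i\mid A_i(x)=0\},\\
I_{\rm A}(x)&=\{i\mid A_i(x)\ne0,\ A_i(x)u(x)=b_i(x)\},\\
I_{\rm I}(x)&=\{i\mid A_i(x)\ne0,\ A_i(x)u(x)<b_i(x)\}.
\end{aligned}\tag{2}$$

Fix a state $x^*$. Form $A_{\rm B}(x)$ and $b_{\rm B}(x)$ by stacking $A_{\rm EQ}(x)$ and $b_{\rm EQ}(x)$ with the rows $A_i(x)$ and $b_i(x)$ for $i\in I_{\rm A}(x^*)$. Define

$$\begin{aligned}
\Phi_{\rm B}(x)&=\{v\in R^n\mid A_{\rm B}(x)v=b_{\rm B}(x)\},\\
\Psi(x)&=\{v\in\Phi_{\rm B}(x)\mid A_i(x)v\le b_i(x)\ \ \forall\, i\in I_{\rm V}(x^*)\},\\
\Phi_{\rm S}(x)&=\{v\in\Phi_{\rm B}(x)\mid A_i(x)v= b_i(x)\ \ \forall\, i\in I_{\rm V}(x^*)\},
\end{aligned}\tag{3}$$

so that $\Phi_{\rm S}(x)\subset\Psi(x)\subset\Phi_{\rm B}(x)$. The outer two sets are the feasible sets of the programs $\mathcal P_{\rm S}$ and $\mathcal P_{\rm B}$ of [10]. Let $u_{\rm S}(x)$ and $u_{\rm B}(x)$ be the minimizers of $f_x$ on them, and let

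$$\Delta(x)=u_{\rm S}(x)-u_{\rm B}(x).\tag{4}$$

As in [10], a statement about the limit of $\Delta$ at $x^*$ presupposes that $u_{\rm S}(x)$ exists for all $x\neq x^*$ near $x^*$.

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_H=(v^THv)^{1/2}$, and $\kappa(x)=\|H(x)\|\,\|H(x)^{-1}\|$.

## III. Continuity by Projection

### A. The Main Theorem

The hypotheses below are H3.1–H3.6 of [10], with one change. Where [10] asks that all data be twice continuously differentiable, H1.2 asks only for continuity at $x^*$.

**Theorem 1:** [Main Theorem] Suppose that for some $r>0$ the program (1) satisfies the following:

- H1.1) $\Phi(x)$ is non-empty for all $x\in B_r(x^*)$
- H1.2) $H$, $c$, $A_{\rm B}$, and $b_{\rm B}$ are continuous at $x^*$
- H1.3) $H(x)$ is positive definite for all $x\in B_r(x^*)$
- H1.4) $A_{\rm B}(x)$ has full row rank for all $x\in B_r(x^*)$
- H1.5) $I_{\rm I}(x^*)\subset I_{\rm I}(x)$ and $I_{\rm A}(x^*)\subset I_{\rm A}(x)$ for all $x\in B_r(x^*)$
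- H1.6) $\lim_{x\to x^*}\Delta(x)=0$

Then $\mathcal P(x)$ has a unique minimizer $u(x)$ for each $x\in B_r(x^*)$, and $u$ is continuous at $x^*$.

*Proof:* Existence and uniqueness follow from H1.1 and H1.3. Fix $x\in B_r(x^*)$ and omit it from the notation. By H1.3 and H1.4 we may define

$$w=(A_{\rm B}H^{-1}A_{\rm B}^T)^{-1}(b_{\rm B}+A_{\rm B}H^{-1}c),\qquad \bar u=H^{-1}(A_{\rm B}^Tw-c),\tag{5}$$

with $\bar u=-H^{-1}c$ if $A_{\rm B}$ has no rows. Then $A_{\rm B}\bar u=b_{\rm B}$ and $H\bar u+c=A_{\rm B}^Tw$. When $f$ is expanded about $\bar u$, the linear term is $w^TA_{\rm B}(v-\bar u)$, which is zero on $\Phi_{\rm B}$. Thus

$$f(v)=f(\bar u)+\tfrac12\|v-\bar u\|_H^2\qquad\forall\, v\in\Phi_{\rm B}.\tag{6}$$

In particular $u_{\rm B}=\bar u$, and this is continuous at $x^*$ by (5) and H1.2.

By H1.5, $u$ lies in the convex set $\Psi$ and satisfies the constraints in $I_{\rm I}(x^*)$ strictly. So for any $v\in\Psi$, the point $u+t(v-u)$ lies in $\Phi$ for small $t\in(0,1)$, and

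$$f(u)\le f(u+t(v-u))\le(1-t)f(u)+tf(v).$$

Hence $f(u)\le f(v)$. By (6), this says that

$$\|u-u_{\rm B}\|_H\le\|v-u_{\rm B}\|_H\qquad\forall\, v\in\Psi.\tag{7}$$

It remains to choose $v$. At $x=x^*$ the constraints in $I_{\rm V}(x^*)$ read $0\le b_i(x^*)$, and these hold by H1.1. We may therefore take $v=u_{\rm B}(x^*)$, which gives $u(x^*)=u_{\rm B}(x^*)$. At nearby $x\ne x^*$ take $v=u_{\rm S}(x)$, which gives

$$\|u(x)-u_{\rm B}(x)\|\le\sqrt{\kappa(x)}\,\|\Delta(x)\|.\tag{8}$$

The right side tends to zero by H1.2 and H1.6. Therefore $\lim_{x\to x^*}u(x)=u_{\rm B}(x^*)=u(x^*)$. ∎

### B. Consequences of the Proof

Under H1.1–H1.6, the bound (8) gives, for $x\neq x^*$ near $x^*$,

$$\|u(x)-u(x^*)\|\le\sqrt{\kappa(x)}\,\|\Delta(x)\|+\|u_{\rm B}(x)-u_{\rm B}(x^*)\|.\tag{9}$$

The corresponding estimate in [10, (56)–(57)] contains a term of order $\|\Delta(x)\|^{1/2}$.

The point $u_{\rm S}$ entered the proof only as a member of $\Psi$. Choosing the best member instead yields an exact criterion.

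**Corollary 1:** Assume H1.1–H1.5, and let $d(x)$ be the Euclidean distance from $u_{\rm B}(x)$ to $\Psi(x)$. Then $u$ is continuous at $x^*$ if and only if $\lim_{x\to x^*}d(x)=0$.

*Proof:* The continuity of $u_{\rm B}$ at $x^*$, the equality $u(x^*)=u_{\rm B}(x^*)$, and (7) were obtained without H1.6. So $u$ is continuous at $x^*$ exactly when $u(x)-u_{\rm B}(x)\to0$. Since $u(x)\in\Psi(x)$, inequality (7) gives

$$d(x)\le\|u(x)-u_{\rm B}(x)\|\le\sqrt{\kappa(x)}\,d(x),$$

and $\kappa$ is bounded near $x^*$. ∎

The condition $d(x)\to0$ is an analogue of the small control property [7], [12]. It asks that the vanishing constraints can be met by a small correction of $u_{\rm B}$ within $\Phi_{\rm B}$.

## IV. Case Study: Two Analytic Examples

### A. The Bound (8) Can Be Attained

Take the example of [10, Section VI], which minimizes $\frac12v^2-kv$ over $v\in R$ subject to $xv\le0$, with $x^*=0$. Hypotheses H1.1–H1.5 hold, with $\kappa=1$, $u_{\rm B}=k$, and $\Delta(x)=-k$ for $x\ne0$. If $kx>0$, then $u(x)=0$, and (8) holds with equality.

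If $k=0$, then H1.6 holds as well. In this case $\Phi(0)=R$, while $\Phi(x)$ is a half-line with endpoint $0$ for every $x\neq0$. The hypotheses of Theorem 1 therefore do not make the feasible set lower semicontinuous.

### B. Continuity Without H1.6

Consider the system $\dot x_1=-2x_1$, $\dot x_2=v$ with $V(x)=\frac12\|x\|^2$. The min-norm controller that enforces $\dot V\le-2V$ is

$$\mathcal P(x)=\begin{cases}\text{argmin}_{v\in R}&\frac12v^2\\ \text{subject to}&x_2v\le x_1^2-x_2^2.\end{cases}\tag{10}$$

The input $v=-x_2$ is always feasible, and H1.1–H1.5 hold at $x^*=0$ with $u_{\rm B}=0$ and $\Psi=\Phi$. Hypothesis H1.6 fails, because $\Phi_{\rm S}(x)$ is empty whenever $x_2=0$ and $x_1\ne0$. However $d(x)\le|x_2|$, so Corollary 1 shows that the controller is continuous at the origin.

## V. Conclusion

Under H1.1–H1.5, the minimizer of (1) is the projection of $u_{\rm B}$ onto $\Psi$ in the norm defined by the cost, and $u_{\rm B}$ is given by an explicit formula that is continuous at $x^*$. The theorem of Morris, Powell, and Ames follows because $\Psi$ contains $u_{\rm B}$ at $x^*$ and contains $u_{\rm S}$ nearby. The same projection gives the linear estimate (9) and the criterion of Corollary 1. Like the original theorem, these results assume through H1.5 that the non-vanishing constraints do not switch between active and inactive near $x^*$.
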